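# Bounded Drifts Can Stall First Hitting Diffusion Models on Constrained Boolean Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A first hitting diffusion model (FHDM) generates a point of a set $\Omega\subseteq\{0,1\}^d$ by adding a learned drift to Brownian motion conditioned to end in $\Omega$. The guarantee of Ye, Wu and Liu is that every bounded drift eventually gives a valid sample. We study how long this takes in the continuous-time model when each coordinate of the learned drift is bounded by a constant $B$. In the worst case over $\Omega$ and the drift, the expected hitting time is $\Theta(\log d)$ for $B<\pi$, and $\exp(\Theta(\sqrt d))$ for $B$ above a large absolute constant. The lower bound uses a smooth, time-independent drift and a non-explicit constraint set built from a hierarchy of error-correcting codes. With a time-dependent drift, it persists even when the training loss is within $e^{-c\sqrt d}$ of optimal. For products of constant-size constraints the expected time is $O(\log d)$, and for time-independent gradient drifts it is $O(d)$.

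## 1 Introduction

A standard diffusion model runs for a time chosen by its designer. The first hitting models of Ye, Wu and Liu [1] run until they reach the data domain, so their running time depends on the learned drift.

For structured discrete data, [1, §2.3.1] gives a general recipe. Take any $\Omega\subseteq\{0,1\}^d$, condition an absorbed Brownian motion to end in $\Omega$, and add a bounded network to its drift. The result is guaranteed to hit $\Omega$. This guarantee comes with no time bound, although the reported hitting times are short. A logarithmic bound is natural to expect: it holds for every $\Omega$ without the network, and for every coordinatewise bounded network without the constraint.

In this work, we show that the two ingredients together can be much slower. When the network outputs are bounded by a large enough absolute constant, the best possible general bound on the continuous-time model is $\exp(\Theta(\sqrt d))$. In our example, with high probability not one coordinate is absorbed for that long. The drift stores in the particle's position a fault-tolerant record of which coordinates are near a wall, and the constraint term then repels those coordinates. We also show that a small training loss does not exclude such an expected time, and we give three conditions that do exclude it.

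## 2 Main Framework

### 2.1 Constrained First Hitting Processes

For a nonempty $\Omega\subseteq\{0,1\}^d$ and $z\in[0,1]^d$, let
$$h(z)=\sum_{x\in\Omega}\mathrm{Ber}(x\mid z),\qquad \mathrm{Ber}(x\mid z)=\prod_j\big(x_jz_j+(1-x_j)(1-z_j)\big).$$
The model of [1] with learned drift $f$ is
$$\mathbb P^f:\qquad dZ_j=\mathbb I\big(Z_j\in(0,1)\big)\Big(\big(f_{t,j}(Z)+\partial_j\log h(Z)\big)dt+dW_j\Big). \tag{1}$$
It starts at the center of the cube. We call $f$ *$B$-bounded* if it is measurable and $|f_{t,j}(z)|\le B$ for all $t,j,z$. This is the bound enforced by clipping the network outputs. It is also the natural scale, since generating independent biased bits already uses a drift of constant size in every coordinate.

Write $\mathbb Q=\mathbb P^0$. From a point $z$ with $h(z)>0$, this process draws $x\in\Omega$ with probability $\mathrm{Ber}(x\mid z)/h(z)$ and then runs independent bridges. In the $j$-th bridge, $\mathrm{Ber}(x_j\mid Z_j)$ is a three-dimensional Bessel process stopped at $1$. The law $\mathbb P^f$ is obtained from $\mathbb Q$ by Girsanov's theorem on each finite horizon.

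Let $\tau_j$ be the absorption time of coordinate $j$. Put $\tau=\max_j\tau_j$ and $\tau_{\min}=\min_j\tau_j$. The worst-case generation time is
$$\mathcal T(d,B)=\sup\big\{\mathbb E^f\tau:\ \emptyset\ne\Omega\subseteq\{0,1\}^d,\ f\text{ is }B\text{-bounded}\big\}.$$

**Example (No Learned Drift).** Under $\mathbb Q$, each Bessel process starts at $1/2$ whatever $x$ is. Hence $\tau$ is the maximum of $d$ i.i.d. variables with exponential tails, and $\mathbb E\tau=\Theta(\log d)$ for every $\Omega$.

**Theorem 1.** *There is an absolute constant $B_0$ such that, for fixed $B$ and $d\to\infty$,*
$$\mathcal T(d,B)=\begin{cases}\Theta(\log d),&0\le B<\pi,\\ \exp\big(\Theta(\sqrt d)\big),&B\ge B_0.\end{cases}$$

This follows from the example, Proposition 2(a), Proposition 2(b) with $K=d$, and Theorem 3. All proofs are in Appendix A. The letters $c,C$ denote positive absolute constants.

### 2.2 Upper Bounds on the Hitting Time

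**Proposition 2.** *Let $f$ be $B$-bounded.*

*(a) If $B<a<\pi$, then for every $\Omega$,*
$$\mathbb E^f\tau\le\frac{4\log(a/\sin a)}{a^2-B^2}\,\log_2(2d).$$

*(b) If $B\ge1$ and $\Omega$ is a product of sets on blocks of at most $K$ coordinates, then $\mathbb E^f\tau\le Ce^{4B\sqrt K}\log(2d)$.*

*(c) If $f=\nabla\Psi$ for a time-independent $\Psi\in C^2([0,1]^d)$, then for every $\Omega$, $\mathbb E^f\tau\le C(1+B^2)e^{2B}d$.*

Part (b) covers the one-hot data of [1], with $K$ the number of categories. Part (c) shows that parametrizing the network as a gradient gives a linear bound under any constraint.

### 2.3 A Model That Stalls

**Theorem 3.** *There are absolute constants $B_0,c>0$ such that, for every sufficiently large $d$, there are a nonempty $\Omega\subseteq\{0,1\}^d$ and a time-independent $B_0$-bounded $f\in C_c^\infty((0,1)^d;\mathbb R^d)$ with*
$$\mathbb P^f\big(\tau_{\min}>e^{c\sqrt d}\big)\ge1-e^{-c\sqrt d}.$$

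By Proposition 2(b), the same $f$ finishes in expected time $O(\log d)$ if the constraint term is removed.

### 2.4 Training Loss and Hitting Time

Let the target distribution be uniform on $\Omega$. The ideal process is then $\mathbb Q$, and the training loss of [1] is $\mathcal L(f)=\mathrm{KL}(\mathbb Q\,\|\,\mathbb P^f)$, with minimum $0$.

**Theorem 4.** *For large $d$ and the set $\Omega$ of Theorem 3, there is a time-dependent $B_0$-bounded $\hat f$ with*
$$\mathcal L(\hat f)\le e^{-c\sqrt d}\qquad\text{and}\qquad\mathbb E^{\hat f}\tau\ge e^{c\sqrt d}.$$

Here the long runs are rare, so truncating the sampler removes them at a small cost in accuracy. In Theorem 3 they are typical.

## 3 Related Work

**First Hitting and Constrained Diffusion Models.** The closest result is the qualitative guarantee of [1]. Liu et al. [2] also add a network to a conditioned process, but with a fixed horizon. Christensen et al. [3] develop models with random horizons. Bienewald and Trottner [4] prove near-minimax statistical rates for the spherical FHDM. We know of no earlier bound on the growth of $\mathcal T(d,B)$.

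**Lifetimes and Control of Absorbed Particles.** Cranston and McConnell [5] bound the lifetime of planar conditioned Brownian motion uniformly over the conditioning. Tang and Tsai [6] solve Aldous's problem of keeping Brownian particles alive with a shared drift budget. In our setting the controller cannot concentrate its budget on one particle, and must obtain that effect through $h$.

**Reliable Memory.** Our construction borrows several ideas. Memories made of noisy components go back to Taylor [7], and hierarchical error correction in particle systems to Gács [8]. Keeping recent changes in small, frequently rebuilt layers is due to Bentley and Saxe [9], and was used for codes by Chandran, Kanukurthi and Ostrovsky [10]. Our codes come from the Gilbert–Varshamov argument. The additional difficulty here is that protecting a coordinate erases its contribution to the memory.

## 4 Analysis

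This section gives intuition and is not used in the proofs.

**How the constraint protects a coordinate.** We make $h$ approximately a mixture of product distributions. Each component has a label that pins some coordinates to specified endpoints. If the dominant labels pin coordinate $j$ to the far endpoint, then $\partial_j\log h$ repels it from the near wall with force $1/\text{distance}$. The unpinned coordinates vote on the label through an error-correcting code. A bounded drift cannot save any one coordinate, but it can reliably control this vote.

**Why there are several levels.** A constant fraction of the coordinates need protection, and such a long list can only be rewritten slowly. Coordinates that move between rewrites go into a shorter list that is rewritten faster, and so on. Small groups of additional coordinates make up for the votes lost to pinning.

**Why the exponent is $\sqrt d$.** In time $s$, the drift can shift a log-likelihood by about $ds$, so a vote fails with probability about $e^{-ds}$. A coordinate outruns the update with probability about $e^{-1/s}$. These balance at $s=d^{-1/2}$.

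## 5 Conclusion

The termination guarantee for constrained FHDM can be strengthened to logarithmic expected time when $B<\pi$. For large constant $B$, it can be strengthened only to $\exp(\Theta(\sqrt d))$.

Our $B_0$ is very large, and the range $\pi\le B<B_0$ remains open. The lower bounds concern exact absorption in continuous time. They use a non-explicit $\Omega$, and we do not bound the size of a network representing the drift.

## A Appendix

### A.1 Proof of Proposition 2

The estimates in (a) and (b) hold from every $z$ with $h(z)>0$ and for history-dependent drifts. They can therefore be restarted at stopping times.

**(a)** A three-dimensional Bessel process from $y$ hits $1$ at a time $\tau_j$ satisfying
$$\mathbb Ee^{a^2\tau_j/2}=\frac{\sin(ay)}{y\sin a}\le\frac a{\sin a}.$$
Suppose $n$ coordinates are unabsorbed, and put $A_t=\sum_j(\tau_j\wedge t)$. Conditional independence of the bridges gives $\mathbb E_{\mathbb Q}e^{a^2A_t/2}\le(a/\sin a)^n$. Up to time $t$, Girsanov's theorem gives $\mathrm{KL}(\mathbb P^f\|\mathbb Q)\le\frac12B^2\,\mathbb E^fA_t$. The entropy inequality yields
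$$\tfrac12(a^2-B^2)\,\mathbb E^fA_t\le n\log(a/\sin a).$$
The time until at most $n/2$ coordinates remain is at most $2A_\infty/n$. At most $\log_2(2d)$ such stages are needed.

**(b)** Fix a block and an unabsorbed coordinate in it. Let $A$ be the event that this coordinate is absorbed within time $s=1/(B\sqrt K)$. Viewing the Bessel process as the norm of a Brownian motion gives
$$\mathbb Q(A)\ge\Pr(\mathcal N(0,s)\ge1)\ge ce^{-1/s}.$$

Let $\mathbb P'$ be the model with $f$ set to zero on this block. The blocks are independent under $\mathbb Q$, so the Girsanov density of $\mathbb P'$ has conditional mean one given this block's path. Thus $\mathbb P'(A)=\mathbb Q(A)$. By Cauchy–Schwarz, $\mathbb P'(A)^2\le e^{B^2Ks}\,\mathbb P^f(A)$. Hence $\mathbb P^f(A)\ge ce^{-3B\sqrt K}$.

From any history, the block therefore finishes in expected time at most $CKs\,e^{3B\sqrt K}\le t_*:=Ce^{4B\sqrt K}$. It survives to time $2nt_*$ with probability at most $2^{-n}$. A union bound over the blocks proves (b).

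**(c)** Start on an open face of dimension $n$. There, $h$ is again the function of a nonempty set of vertices, so $\prod_j\min(z_j,1-z_j)\le h(z)\le1$, with the product over free coordinates. Let $u_t(z)$ be the probability of staying in this open face until time $t$.

Along each coordinate line $h$ is affine, so a compactly supported test function $\varphi$ satisfies
$$\int(\varphi')^2h^2=\int\big((\varphi h)'\big)^2\ge\pi^2\int\varphi^2h^2.$$
The weight $e^{2\Psi}$ varies by a factor of at most $e^{2B}$ on such a line. The killed process is symmetric with respect to $h^2e^{2\Psi}dz$. Summing over coordinates shows that the bottom of its Dirichlet spectrum is at least $n\lambda$, where $\lambda=\frac12\pi^2e^{-2B}$. Consequently,
$$\int u_t^2h^2\le e^{2Bn-2n\lambda t}.$$

By its sine series, the Dirichlet heat kernel of $(0,1)$ satisfies $p_1(z,y)\le\min(z,1-z)$. The killed $\mathbb Q$-density at time $1$ is therefore $\frac{h(y)}{h(z)}\prod_jp_1(z_j,y_j)\le h(y)$. Girsanov's theorem and Cauchy–Schwarz give
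$$u_{t+1}(z)\le e^{B^2n/2}\Big(\int u_t^2h\Big)^{1/2}\le e^{B^2n/2}\Big(\int u_t^2h^2\Big)^{1/4}\le e^{n(B^2+B-\lambda t)/2}.$$
Each of the at most $d$ absorptions thus takes expected time at most $1+(B^2+B+2)/\lambda$. ∎

### A.2 The Constraint Set

In A.2–A.6 we replace $Z(t)$ by $2Z(t/4)-1$. This gives model (1) on $[-1,1]^d$, with
$$h(z)=\sum_{x\in\Omega}\prod_j\frac{1+x_jz_j}2,$$
and changes times and drifts by constant factors. Write $\delta_j=1-|z_j|$.

**Parameters.** Fix $\theta=10^{-3}$. Let $q$ be a sufficiently large absolute integer, and then let $d$ be large. In A.2–A.5, the constants $C$ and those in $O(\cdot)$ do not depend on $q$. Put
$$q_\ell=6^\ell q,\qquad s_\ell=q_\ell^{-20},\qquad M=\max\{\ell:s_\ell\ge d^{-1/2}\}.$$
For each level $1\le\ell\le M$, put
$$m_\ell=q_\ell^{30},\quad k_\ell=\Big\lfloor\frac{d\max(2^{-\ell},2^{\ell-M})}{8m_\ell}\Big\rfloor,\quad N_\ell=dq_\ell^{-32},\quad\mu_\ell=k_\ell m_\ell s_\ell=k_\ell q_\ell^{10}.$$
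Since $d\ge q_\ell^{40}$, we have
$$k_\ell\ge\tfrac12dq_\ell^{-31},\quad 1\le N_\ell\le\frac{2k_\ell}{q_\ell},\quad\sum_\ell2k_\ell m_\ell\le d,\quad\frac{\sqrt d}{16}\le\mu_\ell\le\frac dq. \tag{2}$$
For each of the sequences $\mu_\ell,k_\ell,N_\ell$, the ratio of a term to the preceding one is at most $4\cdot6^{-20}$.

**Messages.** A level-$\ell$ *message* consists of a *slot* in $\{0,1,2\}$ and a *patch* in $\{-1,0,1\}^d$ with at most $N_\ell$ nonzero entries. There are at most $3(2ed/N_\ell)^{N_\ell}\le e^{k_\ell/100}$ messages. Give them codewords $\mathrm{Enc}(\cdot)\in\{\pm1\}^{k_\ell}$ whose pairwise inner products are at most $k_\ell/5$ in absolute value. A greedy choice works, because each codeword excludes a fraction at most $2e^{-k_\ell/50}$ of all words.

**Registers.** Level $\ell$ has $k_\ell$ *registers*, one for each codeword position. A register is a set of coordinates, and all registers are disjoint. A level-$\ell$ register $R$ is a disjoint union of *parts*
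$$R_\nu,\qquad\nu\in\{0,1,2\}^i,\quad0\le i<\ell,\qquad|R_\nu|=6^{-i}m_\ell.$$
It has at most $3^\ell$ parts and at most $2m_\ell$ coordinates, so all registers fit by (2). Write $R^\nu=\bigcup_{\nu'\preceq\nu}R_{\nu'}$, where $\preceq$ is the prefix order.

**Labels.** A *label* $a=(a_1,\dots,a_M)$ has one message per level, with slots $\omega_1,\dots,\omega_M$. It *pins* $j$ if one of its patches is nonzero at $j$. In that case $v_j^a$ is the entry of the highest-level such patch.

Otherwise $v_j^a=\theta\epsilon_j^a$. Here $\epsilon_j^a=\mathrm{Enc}(a_\ell)_R$ if $j\in R^{(\omega_1,\dots,\omega_{\ell-1})}$ for a level-$\ell$ register $R$, and $\epsilon^a_j=1$ in all other cases.

Let $\gamma_\ell(0)=\frac18m_\ell s_\ell\,\mathrm{Enc}(1,\mathbf 0)$, and define
$$G_a(z)=\exp\Big(\theta\sum_\ell\langle\mathrm{Enc}(a_\ell),\gamma_\ell(0)\rangle\Big)\prod_j(1+v_j^az_j),\qquad H=\sum_aG_a.$$
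Then
$$\partial_j\log H=\sum_a\frac{G_a}H\cdot\frac{v_j^a}{1+v_j^az_j},\qquad\Big|\frac{v_j^a}{1+v_j^az_j}\Big|\le\frac1{\delta_j}. \tag{3}$$

**Lemma 5.** *There is a nonempty $\Omega$ such that $\|\nabla\log h(z)-\nabla\log H(z)\|_\infty\le1$ whenever $\min_j\delta_j\ge e^{-d/100}$ and at most $d/4$ coordinates have $|z_j|>1/2$.*

*Proof.* Let $\bar H$ be the maximum of $H$ on the vertices. There are at most $e^{k_1}$ labels, and each pins at most $2N_1$ coordinates. Hence $\bar H\le e^{\theta d+Cd/q}$. A label with empty patches gives $H(z)\ge e^{-\mu_1}(1-\theta)^d$. So $H/\bar H\ge e^{-3\theta d}$ everywhere.

Put each vertex $x$ in $\Omega$ independently with probability $H(x)/\bar H$. Apply Hoeffding's inequality and a union bound over the $3^d$ subcubes. For some outcome, the density of $\Omega$ on every subcube of dimension at least $d/8$ is within $2^{-d/32}$ of the average of $H/\bar H$ on that subcube.

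The product law with mean $z$ is a mixture of uniform laws on subcubes, in which coordinate $j$ is free independently with probability $\delta_j$. If at least $d/2$ coordinates have $\delta_j\ge1/2$, the dimension is below $d/8$ with probability at most $e^{-d/16}$. Since $H$ is multilinear, $|h-H/\bar H|\le e^{-d/50}$ at such points.

For $z$ as in the lemma, setting $z_j=\pm1$ gives the same bound for $\partial_j(h-H/\bar H)$. By (3), the logarithmic derivatives differ by at most $2e^{-d/50+3\theta d}(1+e^{d/100})\le1$. ∎

### A.3 The Controlled Process

We first build a process with a history-dependent drift. We will then show that this drift stays within a constant of $\nabla\log h$.

**Drift.** Let $\kappa=16/s_0$ and $\phi(z)=\theta^{-1}\operatorname{artanh}(\theta z)$. Fix a $C^2$ function $\psi$ that equals $\phi$ on $[-\frac12,\frac12]$, is constant on each of $\pm[\frac34,1]$, and satisfies $|\psi|\le1$ and $|\psi'|\le2$. For controls $g_j\in[-1,1]$, let $Z(0)=0$ and
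$$dZ_j=\beta(Z_j,g_j)\,dt+dW_j,$$
$$\beta(z,g)=\frac{g-\kappa\phi(z)-\frac12\phi''(z)}{\phi'(z)}-\operatorname{sgn}(z)\Big(\frac1{1-|z|}-2\Big)_+.$$
Set $Z=W=0$ at negative times. Direct computation gives
$$\operatorname{sgn}(z)\beta\le3-\frac1{1-|z|},\qquad\operatorname{sgn}(z)\beta\le-\frac1{s_0}\ \text{ for }|z|\ge\tfrac18, \tag{4}$$
$$d\psi(Z_j)=\big(g_j-\kappa\psi(Z_j)+\eta_j\big)dt+\psi'(Z_j)\,dW_j,\qquad|\eta_j|\le C\kappa\,\mathbb I(|Z_j|>\tfrac12). \tag{5}$$

**Updates.** Let $\varrho_\ell=\frac14-2^{-\ell}/8$. At time $u=ns_\ell$, $n\in\mathbb Z$, create a level-$\ell$ patch. Its $j$-th entry is $-\operatorname{sgn}Z_j(u)$ if
$$|Z_j(u)|\ge\varrho_\ell\quad\text{and}\quad\operatorname{osc}\big(W_j;[u-3s_{\ell-1},u]\big)\ge2^{-\ell}/8,$$
and is zero otherwise. If the patch has more than $N_\ell$ nonzero entries, declare an *overflow* and replace it by $\mathbf0$.

Let $a_{\ell,n}$ be this patch with slot $n\bmod3$. This message is *live* during $[(n+1)s_\ell,(n+3)s_\ell)$. Each level always has two live messages, in different slots. A label is live if all its messages are.

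Let $\gamma_\ell(t)$ interpolate linearly between the values $\frac18m_\ell s_\ell\,\mathrm{Enc}(a_{\ell,n})$ at the times $(n+2)s_\ell$. This agrees with the earlier $\gamma_\ell(0)$. Up to the factor $\frac18m_\ell s_\ell$, it is always a convex combination of the two live codewords. Write $\gamma_R$ for its entry at register $R$.

For each slot $\sigma$, define $\chi_{\ell,\sigma,j}(t)$ as follows. While that slot holds a live message, it is the indicator that $j$ is in the support of the patch. In the gaps, which have length $s_\ell$, it interpolates linearly. Put
$$\alpha_{\nu,j}=\prod_{r\le|\nu|}(1-\chi_{r,\nu_r,j}).$$

**Feedback.** Define errors $e_{R,\nu}$ recursively by
$$\sum_{\nu'\preceq\nu}e_{R,\nu'}(t)=\sum_{j\in R^\nu}\alpha_{\nu,j}(t)\psi(Z_j(t))-\gamma_R(t)+\gamma_R(0). \tag{6}$$
They all vanish at time $0$. For $j\in R_\nu$, set $g_j=-\operatorname{clip}(e_{R,\nu})$, where clip is the projection onto $[-1,1]$. Outside the registers, set $g_j=0$.

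On each interval $[ns_M,(n+1)s_M]$, the coefficients are known at the left endpoint and are locally Lipschitz in $Z$. There is therefore a unique strong solution in the open cube. Step 2 below shows that it never reaches the boundary.

**Fast coordinates.** Call $j$ *$\ell$-fast at time $t$* if $\operatorname{osc}(W_j;[t-4s_{\ell-1},t])\ge2^{-\ell}/8$. This depends only on $W_j$. We use three facts.

- **(F1)** If $\chi_{\ell,\sigma,j}$ or its derivative is nonzero at $t$, then $j$ is $\ell$-fast at $t$. Indeed, only the four latest level-$\ell$ patches are involved.
- **(F2)** Let $\varrho\ge\frac18$. If $Z_j(u')\ge\varrho+\Delta$ and $\operatorname{osc}(W_j;[u,u'])<\Delta$, then $Z_j>\varrho$ on $[u,u']$. Otherwise, apply (4) after the last visit to $\varrho$. The same holds for $-Z_j$.
- **(F3)** If $|Z_j(u)|\ge\varrho_1$, then $\operatorname{osc}(W_j;[u-3s_0,u])\ge\frac1{16}$, so $j$ is $1$-fast at $u$. Otherwise, (F2) and (4) give a total inward drift of at least $3$ while $|Z_j|$ stays in $(\frac18,1)$, which is impossible.

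### A.4 The Registers Track Their Targets

**Lemma 6.** *There is an absolute $c_0>0$ such that, with $T=e^{c_0\sqrt d}$ and with probability at least $1-1/T$, the following hold for all $t\le T$ and all $\ell$.*

- **(G1)** *No overflow has occurred, and $\operatorname{osc}(W_j;[t-3s_M,t])<\frac14$ for all $j$.*
- **(G2)** *$\sum_{j\in U}\log(2/\delta_j(t))\le\theta^2\mu_\ell$ for every $U$ with $|U|\le6N_\ell$.*
- **(G3)** *$\sum_{R,\nu}|e_{R,\nu}(t)|\le\theta\mu_\ell$, where $R$ ranges over the level-$\ell$ registers.*

*Proof.* It suffices to bound each failure probability by $T\operatorname{poly}(d)\,e^{-c\sqrt d}$ for arbitrary $T\ge1$, and then take $c_0$ small.

**Step 1: counting fast coordinates.** A Brownian oscillation over time $s$ is at least $x$ with probability at most $2e^{-x^2/(8s)}$. A given coordinate is therefore $r$-fast at some point of a given interval of length $s_{r-1}$ with probability at most
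$$2\exp\Big(-\frac{4^{-r}}{2560\,s_{r-1}}\Big)\le e^{-2q_r^{19}}.$$
For $n$ given coordinates and $y\ge q_r^{-32}$, the Chernoff bound gives
$$\Pr(\text{more than }yn\text{ of them are }r\text{-fast in this interval})\le e^{-ynq_r^{19}}. \tag{7}$$
Taking $n=d$ and $y=q_\ell^{-32}$ bounds each overflow probability by $e^{-\sqrt d}$. The other part of (G1) follows from the oscillation bound and $1/s_M\ge6^{-20}\sqrt d$.

**Step 2: distance from the walls.** Let $F(z)=(1-z^2)^{-1/2}$. As $|z|\to1$, (4) gives
$$\frac{\frac12F''+\beta F'}F\le-\frac{1+o(1)}{8(1-|z|)^2}.$$
Using (4) in the interior as well, this ratio is at most $C-\log F$ everywhere, uniformly in $q$ and $g$.

For $V=\sum_{j\in U}\log F(Z_j)$, the drift of $e^V$ is thus at most $e^V(C|U|-V)\le e^{C|U|}$. Optional stopping gives
$$\Pr\Big(\sup_{t\le T}V\ge x\Big)\le(1+Te^{C|U|})e^{-x}.$$
In particular, the boundary is never reached.

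There are at most $e^{Ck_\ell}$ sets $U$ as in (G2), and $\log(2/\delta_j)\le\log4+2\log F(Z_j)$. Taking $x=\theta^2\mu_\ell/4$ and using (2) proves (G2).

**Step 3: most registers are steady.** Fix $\ell$ and an integer $t_0\ge0$, and drop the subscript on $m,k,\mu$. We prove (G3) for $t\in[t_0,t_0+1]$. Let $J=[t_0-8,t_0+1]\cap[0,\infty)$.

Call a register *steady* if, throughout $J$ and for all $r\le\ell$, the fraction of $r$-fast coordinates in each of its parts is at most $q_r^{-21}$. Each part has at least $qm/q_\ell$ coordinates. By (7) and a union bound, a register is unsteady with probability at most $e^{-2q_\ell^{27}}$. These events are independent across registers.

Put $y=kq_\ell^{-21}\ge\frac12dq_\ell^{-52}$ and $n=\lfloor y\rfloor+1\ge\sqrt y$. More than $y$ registers are unsteady with probability at most
$$\big(eq_\ell^{21}e^{-2q_\ell^{27}}\big)^n\le e^{-nq_\ell^{27}}\le e^{-\sqrt d}.$$
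We always have $|e_{R,\nu}|\le3m$. Outside this event, the unsteady registers therefore contribute at most $3m\cdot3^\ell y\le3\mu/q$ to (G3).

**Step 4: steady registers have a restoring drift.** Let $e=e_{R,\nu}$ and $i=|\nu|$. By (6),
$$e=\sum_jb_j\psi(Z_j)-\mathbb I(i=0)\big(\gamma_R(t)-\gamma_R(0)\big).$$
Here $b_j=\alpha_{\nu,j}$ on $R_\nu$. If $\nu$ has parent $\nu^-$, then $b_j=-\alpha_{\nu^-,j}\chi_{i,\nu_i,j}$ on $R^{\nu^-}$. All other coefficients vanish. By (5),
$$de=\big(-\kappa e-|R_\nu|\operatorname{clip}(e)+D\big)dt+dY,\qquad dY=\sum_jb_j\psi'(Z_j)\,dW_j, \tag{8}$$
where
$$D=\sum_j\Big[\big(b_j-\mathbb I(j\in R_\nu)\big)g_j+b_j\eta_j+\dot b_j\psi(Z_j)\Big]-\mathbb I(i=0)\big[\dot\gamma_R+\kappa(\gamma_R-\gamma_R(0))\big].$$

For a steady register, we bound $D$ on $J$ using (F1), (F3) and $\kappa\le1/s_1$.

- A coordinate $j\in R_\nu$ contributes at most $C\sum_{r\le\ell}\mathbb I(j\text{ is }r\text{-fast})/s_r$. These contributions total at most $C|R_\nu|\sum_rq_r^{-1}\le C|R_\nu|/q$.
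- Outside $R_\nu$, only $i$-fast coordinates have $b_j$ or $\dot b_j$ nonzero. There are at most $2mq_i^{-21}=2|R_\nu|s_i/q$ of them, and each contributes at most $C/s_i$.
- When $i=0$, the target contributes at most $(\frac14+4\cdot6^{-20})m$.

Thus, on $J$,
$$|D|\le\tfrac12|R_\nu|,\qquad|e|\le2|R_\nu|,\qquad6^i\sum_{j\notin R_\nu}b_j^2\le|R_\nu|. \tag{9}$$

**Step 5: summing the errors.** To each pair $(R,\nu)$ attach a list of stopping times. It contains $\min J$ and, for each $v\in J\cap m^{-2}\mathbb Z$, the first time from $v$ onward at which $|e|\le1$.

Suppose $R$ is steady and $|e(t)|>1$, and let $\sigma=\operatorname{sgn}e(t)$. We claim that some $S\le t$ in the list satisfies
$$|e(t)|\le2-\tfrac14|R_\nu|(t-S)+\sigma(Y_t-Y_S). \tag{10}$$

First suppose that $|e|\le1$ at some time in $[\min J,t]$, and let $u$ be the last such time. The list contains an $S\in[u-m^{-2},u]$ with $|e(S)|\le1$. By (8) and (9), the drift of $\sigma e$ is at most $(2\kappa+2)m$ on $[S,u]$, and at most $-|R_\nu|/2$ on $[u,t]$. Since $2\kappa+3\le m$, (10) follows.

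Otherwise $\min J>0$, because $e(0)=0$. Take $S=\min J$, so that $t-S\ge8$. Then (10) follows from $|e(S)|\le2|R_\nu|$ and the drift bound $-|R_\nu|/2$.

A *selection* chooses some pairs $(R,\nu)$, together with a sign $\sigma$ and a list entry $S$ for each. There are at most $(20m^2)^{3^\ell k}\le e^{kq_\ell^2}$ selections. Each defines a continuous martingale $X_t=\sum\sigma(Y_t-Y_{t\wedge S})$. The exponential maximal inequality gives
$$\Pr\big(\exists t:\ X_t\ge\tfrac1{64}\langle X\rangle_t+\tfrac12\theta\mu\big)\le e^{-\theta\mu/64}.$$
Since $\mu=kq_\ell^{10}$, with probability at least $1-e^{-c\mu}$ this event occurs for no selection.

On that event, fix $t$ and take the selection supplied by (10). For each coordinate $j$, apply Cauchy–Schwarz to its coefficients. Use weight $1$ for the part containing $j$, and weight $6^{-|\nu|}$ for every other $\nu\ne\emptyset$. These weights sum to at most $2$. With $|\psi'|\le2$ and (9), we get
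$$\langle X\rangle_t\le16\sum_{\text{selected}}|R_\nu|(t-S).$$
When we sum (10), the negative drift cancels the term $\langle X\rangle_t/64$. Including the unselected pairs and the unsteady registers,
$$\sum_{R,\nu}|e_{R,\nu}(t)|\le2\cdot3^\ell k+\tfrac12\theta\mu+3\mu/q\le\theta\mu.\qquad∎$$

### A.5 The Constraint Term Decodes the Registers

Assume (G1)–(G3), fix $t\le T$, and write $z=Z(t)$.

**Lemma 7.** *If $|z_j|\ge\frac12$, every live label has $v_j^a=-\operatorname{sgn}z_j$.*

*Proof.* Suppose $z_j\ge\frac12$; the other case is symmetric. Let $u_\ell\in(t-3s_\ell,t-s_\ell]$ be the creation time of the label's level-$\ell$ message. Then $u_{\ell-1}\in[u_\ell-3s_{\ell-1},u_\ell]$ for $\ell\ge2$. By (G1) and (F2), $Z_j(u_M)\ge\varrho_M$.

Whenever $Z_j(u_\ell)\ge\varrho_\ell$, the level-$\ell$ entry at $j$ is $-1$ or $0$. If it is $0$, the oscillation condition failed. Then $\ell\ge2$ by (F3), and $Z_j(u_{\ell-1})\ge\varrho_{\ell-1}$ by (F2). Descending from level $M$, we must meet a nonzero entry, and the first one is $-1$. ∎

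**Lemma 8.** *The labels that are not live contribute at most $e^{-\theta\mu_M/100}H(z)$ to $H(z)$.*

*Proof.* Let $a$ be such a label, and let $\ell$ be its first level that is not live. Form a live label $a'$ by keeping the levels below $\ell$, using at level $\ell$ a live message of weight at least $\frac12$ in $\gamma_\ell(t)$, and using any live messages above $\ell$. The code's inner product bound gives
$$\langle\mathrm{Enc}(a_\ell)-\mathrm{Enc}(a'_\ell),\gamma_\ell(t)\rangle\le\frac{\mu_\ell}8\Big(\frac15-\frac25\Big)=-\frac{\mu_\ell}{40}. \tag{11}$$

Let $\omega$ be the common string of slots below level $\ell$, and let $P$ be the set pinned by those levels. Let $U$ be the union, over $r\ge\ell$, of the supports of the patch of $a_r$ and of the four latest level-$r$ patches. Then $|U|\le6N_\ell$.

We compare the factors of $G_a$ and $G_{a'}$. They agree on $P\setminus U$. For $j\in U$, their ratio is at most $2/\delta_j$. Every other coordinate is unpinned in both labels, and so has $|z_j|<\frac12$ by Lemma 7. For such a coordinate and $\epsilon=\pm1$,
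$$\log(1+\theta\epsilon z_j)=\theta\epsilon\,\psi(z_j)+\tfrac12\log(1-\theta^2z_j^2).$$
By (G2), therefore,
$$\frac1\theta\log\frac{G_a}{G_{a'}}\le\sum_{r\ge\ell}\langle\mathrm{Enc}(a_r)-\mathrm{Enc}(a'_r),\gamma_r(0)\rangle+\sum_{j\notin P\cup U}(\epsilon_j^a-\epsilon_j^{a'})\psi(z_j)+\theta\mu_\ell. \tag{12}$$

The signs can differ only in registers $R$ of levels $r\ge\ell$, and there only on two kinds of sets. Each label's sign is constant on each of these sets.

The first kind is $R^\omega$. The levels below $\ell$ are live, so $\alpha_{\omega,j}=\mathbb I(j\notin P)$. Hence (6) gives
$$\sum_{j\in R^\omega\setminus(P\cup U)}\psi(z_j)=\gamma_R(t)-\gamma_R(0)+\sum_{\nu\preceq\omega}e_{R,\nu}+O(|R^\omega\cap U|).$$

The second kind is a part $R_\nu$, where $\nu$ has length $i\ge\ell$ and is a prefix of the slots of $a$ or of $a'$. Outside $U$ we again have $\alpha_{\nu,j}=\mathbb I(j\notin P)$, so
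$$\sum_{j\in R_\nu\setminus(P\cup U)}\psi(z_j)=e_{R,\nu}+O\Big(|R_\nu\cap U|+\sum_{j\in R}\chi_{i,\nu_i,j}\Big).$$
At most two such strings $\nu$ have any given length. Also, $\sum_{j=1}^d\chi_{i,\nu_i,j}\le2N_i$. Since the registers are disjoint, all the $O(\cdot)$ terms together are $O(N_\ell)$.

Substitute these identities into (12). The terms in $\gamma_r(0)$ cancel, and (11) and (G3) give
$$\frac1\theta\log\frac{G_a}{G_{a'}}\le-\frac{\mu_\ell}{40}+\frac14\sum_{r>\ell}\mu_r+2\theta\sum_{r\ge\ell}\mu_r+CN_\ell+\theta\mu_\ell\le-\frac{\mu_\ell}{50}.$$
For given $\ell$ and $a'$, there are at most $e^{k_\ell}$ possible labels $a$. Finally, $\sum_\ell e^{k_\ell-\theta\mu_\ell/50}\le e^{-\theta\mu_M/100}$. ∎

**Lemma 9.** *We have $\min_j\delta_j>e^{-d/100}$, and $\tilde f_j:=\beta(z_j,g_j)-\partial_j\log h(z)$ satisfies $|\tilde f_j|\le2\kappa$ for all $j$.*

*Proof.* By (G2), $2/\delta_j\le e^{\theta^2\mu_M}$, which proves the first claim. If $|z_j|\ge\frac12$, then (3) and Lemmas 7 and 8 give
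$$\Big|\partial_j\log H+\frac{\operatorname{sgn}z_j}{\delta_j}\Big|\le\frac2{\delta_j}e^{-\theta\mu_M/100}\le1.$$
This cancels the singular part of $\beta$. If $|z_j|<\frac12$, then $|\partial_j\log H|\le2$ and $\beta$ has no singular part. In both cases $|\beta-\partial_j\log H|\le\kappa\phi(1)+C$.

By Lemma 7, at most $2N_1\le d/4$ coordinates have $|z_j|\ge\frac12$. Lemma 5 therefore lets us replace $H$ by $h$. ∎

### A.6 Proof of Theorem 3

It remains to replace $\tilde f$ by a smooth function of the current position. We use the following case of the existence theorem for Bellman equations [11, §17.5].

*Let $\mathcal D$ be a bounded domain satisfying an exterior sphere condition. Let $L_1,\dots,L_n$ be uniformly elliptic linear operators with coefficients smooth on $\bar{\mathcal D}$ and nonpositive zeroth-order terms. Then $\min_iL_iu=0$ has a solution in $C^2(\mathcal D)\cap C(\bar{\mathcal D})$ for any continuous boundary data.*

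Take $\mathcal D=\{z:\min_j\delta_j>e^{-d/100}\}$ and $\lambda=T^{-1/2}$. Let $u$ solve
$$\tfrac12\Delta u+\nabla\log h\cdot\nabla u-2\kappa\|\nabla u\|_1=\lambda u\ \text{ in }\mathcal D,\qquad u=1\ \text{ on }\partial\mathcal D.$$
The maximum principle gives $0\le u\le1$.

For the process of A.3, let $S$ be the first time that $Z\notin\mathcal D$ or $\|\tilde f\|_\infty>2\kappa$. Lemmas 6 and 9 give $\Pr(S<T)\le1/T$. By Itô's formula, $e^{-\lambda t}u(Z(t))$ stopped at $S$ is a bounded submartingale. Hence
$$u(0)\le\varepsilon:=e^{-\sqrt T}+1/T.$$

The set $\mathcal K=\{u\le\frac12\}$ is compact in $\mathcal D$. Choose a smooth $2\kappa$-bounded field $f$, compactly supported in $\mathcal D$, such that
$$f\cdot\nabla u\le-2\kappa\|\nabla u\|_1+\lambda\varepsilon\quad\text{on }\mathcal K.$$
For instance, take a cutoff of $f_j=-2\kappa\tanh(nV_j)$, where $n$ is large and $V$ is a smooth uniform approximation of $\nabla u$ on $\mathcal K$.

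Under $\mathbb P^f$, the process $e^{-\lambda t}(u(Z(t))+\varepsilon)$ is a supermartingale until $u(Z(t))$ first equals $\frac12$. That happens before any coordinate is absorbed. Therefore
$$\mathbb P^f(\tau_{\min}\le\sqrt T)\le2e\,(u(0)+\varepsilon)\le4e\varepsilon.$$
Undoing the rescaling proves the theorem with $B_0=4\kappa$. ∎

### A.7 Proof of Theorem 4

We return to $[0,1]^d$ and use the mimicking theorem [12, Corollary 3.7].

*Suppose an Itô process $X$ has drift $b_t$ and diffusion matrix $A_t$, with $\mathbb E\int_0^t(|b_s|+|A_s|)\,ds<\infty$ for all $t$. Then the SDE with drift $\mathbb E[b_t\mid X_t=x]$ and diffusion matrix $\mathbb E[A_t\mid X_t=x]$ has a weak solution with the same one-time marginals as $X$.*

Take $f$ and $T'=e^{c\sqrt d}$ from Theorem 3, and put $\varepsilon=(T')^{-1/2}$. Let $S$ be the exit time of $\mathcal D'=(\delta,1-\delta)^d$. As $\delta\downarrow0$, we have $S\uparrow\tau_{\min}$. We can therefore choose $\delta$ so that
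$$\operatorname{supp}f\subset\mathcal D',\qquad\mathbb P^f(S>T')\ge\tfrac12,\qquad\mathbb E_{\mathbb Q}(\tau_{\min}-S)\le\varepsilon.$$
Let $\rho_t^0$ and $\rho_t^f$ be the densities of $\mathbb Q$ and $\mathbb P^f$ killed at $S$. With $0/0=0$, define
$$\hat f_t=w_tf,\qquad w_t=\frac{\varepsilon\rho_t^f}{(1-\varepsilon)\rho_t^0+\varepsilon\rho_t^f}\in[0,1].$$

Apply the mimicking theorem to the mixture $(1-\varepsilon)\mathbb Q+\varepsilon\mathbb P^f$ stopped at $S$. The mimicking process has drift $\nabla\log h+\hat f$ and unit noise in $\mathcal D'$, and zero coefficients on $\partial\mathcal D'$.

It cannot return from $\partial\mathcal D'$. Indeed, after Girsanov's theorem removes the bounded drift, each coordinate is a martingale in $[\delta,1-\delta]$ and so stays at an endpoint once it reaches one. By weak uniqueness, the process agrees with $\mathbb P^{\hat f}$ up to $S$. Hence $\mathbb P^{\hat f}(S>T')\ge\varepsilon/2$, and $\mathbb E^{\hat f}\tau\ge\frac12\sqrt{T'}$.

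For the loss, note that $\rho_t^0w_t^2\le\min(\rho_t^0,\varepsilon\rho_t^f)$, that $\mathbb Q(\tau_{\min}>t)\le Ce^{-t}$, and that $\hat f$ vanishes after $\tau_{\min}$. Girsanov's theorem gives
$$\mathcal L(\hat f)=\frac12\mathbb E_{\mathbb Q}\int_0^{\tau_{\min}}\|\hat f_t(Z(t))\|_2^2\,dt\le\frac{dB_0^2}2\Big(\varepsilon+\int_0^\infty\min(Ce^{-t},\varepsilon)\,dt\Big)\le CdB_0^2\,\varepsilon\log\frac1\varepsilon.$$
Decreasing $c$ completes the proof. ∎
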